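# The knapsack Markov chain when fewer than half of the items fit

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the single-flip Markov chain on the packings of a knapsack with $n$ items, any $k$ of which fit. For all $1\le k\le n$ we determine the largest possible relaxation time up to one logarithmic factor. It is of order $n$ precisely when $k\ge n/2-O(\sqrt n)$. For $k=\lfloor\alpha n\rfloor$ with fixed $0<\alpha<1/2$ it lies between constant multiples of $n^{3/2}(\log n)^{-3/2}$ and $n^{3/2}(\log n)^{-1/2}$. Löwe and Meise treated $\alpha>1/2$. Our upper bounds come from an explicit spectral gap estimate that holds for every knapsack with at least two packings.

## 1. Introduction and Result

Let $a_1,\dots,a_n>0$ be the weights of $n$ items and let $b>0$ be a capacity. A *packing* is a set of items of total weight at most $b$. We write $X$ for the set of packings and $W=\sum_i a_i$. Approximate counting of packings reduces to sampling them, and the simplest sampler inserts or removes one item at a time. Its transition probabilities are

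$$Q(x,x')=\frac1{2n}\qquad\text{if }x,x'\in X\text{ differ in exactly one item},\tag{1}$$

with the remaining mass on $Q(x,x)$. This chain is lazy, irreducible and reversible for the uniform measure on $X$. Assuming $|X|\ge2$, let $\lambda_1$ be the smallest positive eigenvalue of $Id-Q$. It is called the spectral gap, and $1/\lambda_1$ is the relaxation time. The mixing time is $O(\lambda_1^{-1}\log|X|)$.

Löwe and Meise [8] proved $\lambda_1\ge\kappa/(n\log n)$ when any $\alpha n$ items fit, for a fixed $\alpha>1/2$. Mathieu [10] removed the logarithm under the same hypothesis. Fei and Ferreira Pinto [5] showed $\lambda_1\ge 2^{-n}|X|/(2n)$ for every monotone set $X$; see also [2], and [3] for the mixing time. Their bound is exponentially small when $X$ is exponentially sparse in the cube, as it may be for $\alpha<1/2$.

For arbitrary knapsacks, Morris and Sinclair [11] bounded the mixing time, and hence the relaxation time, by $O(n^{9/2+\varepsilon})$. They also showed that the mixing time can be as large as $n^2$, up to logarithms. The preprint [7] announces a mixing time $O(n^3)$, but its congestion estimate would give constant edge expansion, which fails in Example 2 of the Appendix.

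We keep the hypothesis of [8] and let its parameter run over the whole range.

**Assumption 1.1.** *For a given integer $1\le k\le n$, every set of at most $k$ items is a packing.*

**Remark 1.2.** Averaging over all sets of $k$ items shows that Assumption 1.1 implies $b\ge (k/n)W$.

Throughout, $c$ and $C$ denote positive absolute constants whose values may change. Put

$$\phi(y)=\frac{y}{\sqrt{\log(ey)}},\qquad 
\Phi(n,k)=\phi\Big(1+\frac{(n-2k)_+}{\sqrt n}\Big)+\min\Big\{n,\ \frac{n^2}{k^2\log(en)}\Big\}.$$

The function $\phi$ is increasing on $[1,\infty)$.

**Theorem 1.3.** *Let $R(n,k)$ be the largest value of $1/\lambda_1$ among knapsacks with $n$ items satisfying Assumption 1.1. Then, for all $1\le k\le n$,*

$$c\,\frac{n\,\Phi(n,k)}{\log(e\Phi(n,k))}\ \le\ R(n,k)\ \le\ C\,n\,\Phi(n,k).$$

The upper bound is deduced from an estimate for the individual knapsack. Let $p(w)=1/(1+e^w)$ and $\psi(w)=\min\{w,w^2\}$. The equation

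$$\frac1\theta+\sum_i a_i\,p(\theta a_i)=b\tag{2}$$

has a unique solution $\theta>0$, since its left side decreases from $\infty$ to $0$. With $w_i=\theta a_i$ and $p_i=p(w_i)$, define

$$D=1+\sum_i\min\{1,w_i^2\},\qquad V=1+\sum_i p_i\psi(w_i),\qquad L=\log(eD).$$

Note that $1\le V\le D\le n+1$.

**Theorem 1.4.** *Every knapsack with $|X|\ge2$ satisfies $1/\lambda_1\le C\,nD\min\{1,L/V\}$.*

**Corollary 1.5.** *Let $|X|\ge 2$.*

1. *$1/\lambda_1\le C\,n\log(e2^n/|X|)$.*
2. *If $b\ge\beta W$ with $\beta>0$, then $1/\lambda_1\le C\,n\,\phi\big(1+\sqrt n\,(1-2\beta)_+/\beta\big)$.*

**Remark 1.6.**

1. By Theorem 1.3, $R(n,k)=O(n)$ if and only if $k\ge n/2-O(\sqrt n)$. Sufficiency also follows from [5]. Necessity shows that the value $1/2$ in [8] is a true threshold.
2. For fixed $0<\alpha<1/2$ and large $n$, with constants depending on $\alpha$,
$$c_\alpha\,n^{3/2}(\log n)^{-3/2}\le R(n,\lfloor\alpha n\rfloor)\le C_\alpha\,n^{3/2}(\log n)^{-1/2}.$$
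By Corollary 1.5, the upper bound needs only $b\ge\alpha W$.
3. For $k=\lfloor n^\gamma\rfloor$ with fixed $0\le\gamma<1$, we get $R(n,k)=n^{r+o(1)}$. Here $r=2$ for $\gamma\le\frac12$, $r=3-2\gamma$ for $\frac12\le\gamma\le\frac34$, and $r=\frac32$ for $\gamma\ge\frac34$. For $k=1$ the lower bound has the exponent already found in [11] for the mixing time.
4. For knapsacks, Corollary 1.5(1) replaces the factor $2^n/|X|$ of [5] by its logarithm. In particular $1/\lambda_1=O(n^2)$ without Assumption 1.1.
5. The factor $\log(e\Phi)$ between the two sides of Theorem 1.3 is not removed here.

The upper bounds are proved in Section 2, and the lower bound in the Appendix.

## 2. Proof

We pack the items greedily in a random order, chosen so that the probability of using an edge depends, up to a factor 2, only on the weights of the added item and of the resulting set. Averaging a function along this path gives a function of independent variables, and the Efron–Stein inequality [4] controls its variance. A Hardy inequality along the path carries the estimate back to $X$. Very heavy items are treated separately.

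The path is a weighted version of Lubell's random maximal chain [9]. Generating a product measure by logistic perturbations is familiar from perturb-and-MAP sampling [12]. Lemma 2.4 uses the standard Lyapunov function method, as in [1].

We first fix notation. An *edge* is a pair $e=(z,z+j)$ with $j\notin z$, where $z+j=z\cup\{j\}$. Put $\nabla_eg=g(z+j)-g(z)$. For a family $Y$ closed under taking subsets, let $\mathcal E_Y(g)$ be the sum of $(\nabla_eg)^2$ over the edges within $Y$. Let $C_P(Y)\ge0$ be the least constant with

$$\min_{m\in\mathbb R}\sum_{z\in Y}(f(z)-m)^2\le C_P(Y)\,\mathcal E_Y(f)\quad\text{for all }f.$$

The variational formula for the gap gives $1/\lambda_1=2nC_P(X)$.

Multiply the weights and the capacity by $\theta$. The weights are then the $w_j$, and (2) becomes

$$b=1+\sum_jw_jp_j.\tag{3}$$

Write $w(x)$ for the weight of a set $x$ and $\sigma(x)=b-w(x)$ for its *slack*. The edge $e=(z,z+j)$ has *length* $\ell(e)=w_j$ and *height* $|e|=w(z+j)$. Let $X_u$ be the set of packings that use only items of weight at most $u$. For $u\ge1$, fewer than $D$ items are heavier than $u$.

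Let $I=\{j:w_j\le1\}$ and $v=\sum_{j\in I}w_j^2$. We have $\frac14<p_j\le\frac12$ on $I$, and $1/p_j\le 2e^{w_j}$ for all $j$. Hence

$$v\le4V,\qquad b\le\tfrac12w(I)+V,\qquad 1+\sum_{j:\,w_j\le u}\min\{1,w_j^2\}\le2e^uV\quad(u\ge0).\tag{4}$$

For the next three lemmas fix $\Lambda\ge2L$ and put $S=\{j:w_j\le\Lambda\}$. No constant will depend on $\Lambda$. Since $wp(w)\le e^{-w/2}$,

$$\sum_{j\notin S}w_jp_j\le De^{-\Lambda/2}\le1.\tag{5}$$

For $s>0$ and $t\ge 0$ define

$$Z(t)=\prod_{j\in S}(1+e^{-tw_j}),\qquad G(s)=\int_0^\infty\frac{e^{-ts}}{Z(t)}\,dt,\qquad\rho(t)=\frac{e^{-tb}}{Z(t)G(b)}.$$

The function $G$ is decreasing and log-convex, and $G(s)\to\infty$ as $s\downarrow0$. Let $T$ have density $\rho$, and put $\bar p_j=\mathbb E\,p(Tw_j)$.

**Lemma 2.1.**

1. *$G(b-\frac12)\le4G(b)$, and $G(s')\le e^{-(s'-s)/8}G(s)$ for $0<s\le s'\le b$.*
2. *$2^{-|S|}=\rho(0)G(b)$ and $\rho(0)\le3$.*
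3. *$\rho(0)+\sum_{j\in S}\psi(w_j)\bar p_j\ge V/7$.*

*Proof.* The function $r(t)=-(\log\rho)'(t)=b-\sum_{j\in S}w_jp(tw_j)$ is nondecreasing, and $1\le r(1)\le2$ by (3) and (5).

Thus $e^{2t}\rho(t)$ is nondecreasing on $[0,1]$. This gives $\rho(0)\int_0^1e^{-2t}dt\le1$, which proves (2) because $Z(0)=2^{|S|}$. It also gives $\mathbb P(T\le\frac12)\le e\,\mathbb P(T\ge\frac12)$, so $\mathbb ET\ge\frac18$.

Similarly $e^t\rho(t)$ is nonincreasing on $[1,\infty)$, so $\mathbb P(T>1+t)\le e^{-t}$. Therefore $\mathbb ET\le2$ and $G(b-\frac12)/G(b)=\mathbb Ee^{T/2}\le2\sqrt e<4$. By log-convexity, $-(\log G)'(s)\ge-(\log G)'(b)=\mathbb ET\ge\frac18$ for $s\le b$. This proves (1).

Finally $\mathbb E\,r(T)=-\int_0^\infty\rho'=\rho(0)$. By (3) this says

$$\rho(0)+\sum_{j\in S}w_j\bar p_j=1+\sum_jw_jp_j.$$

As $p$ is decreasing with $|p'|\le\frac14$, we have $\bar p_j-p_j\le w_j/4$. Using this for $j\in I$,

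$$\rho(0)+\sum_{j\in S\setminus I}w_j\bar p_j\ \ge\ 1+\sum_{j\notin I}w_jp_j-\frac v4\ \ge\ V-\frac{3v}4.$$

Since $p$ is convex on $[0,\infty)$, $\bar p_j\ge p(2)>\frac19$ for $j\in I$. So $\frac34v\le7\sum_{j\in I}w_j^2\bar p_j$, and (3) follows. □

We now construct the path. Let $\xi_j$, $j\in S$, be independent with $\mathbb P(\xi_j>t)=p(tw_j)$ for $t\in\mathbb R$. Starting from $\emptyset$, add the items with $\xi_j>0$ in decreasing order of $\xi_j$, ignoring the capacity. Call the resulting path $\gamma$. Its last vertex is a uniform subset of $S$.

The set $\{j:\xi_j>t\}$ equals $z$ with probability $e^{-tw(z)}/Z(t)$, and $\xi_j$ has density $w_jp(tw_j)(1-p(tw_j))$. Conditioning on $\xi_j$, an edge $e=(z,z+j)$ with $z+j\subset S$ therefore satisfies

$$\mathbb P(e\in\gamma)=w_j\int_0^\infty(1-p(tw_j))\frac{e^{-t|e|}}{Z(t)}\,dt.$$

Consequently

$$\tfrac12\,\ell(e)G(|e|)\le\mathbb P(e\in\gamma)\le\ell(e)G(|e|).\tag{6}$$

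For $\tau\ge0$ let $\gamma(\tau)$ be the last vertex of $\gamma$ of weight at most $\tau$. Fix $b'\in(\frac12,b]$ and a function $g$ on $Y=\{z\subset S:w(z)\le b'\}$. Set

$$F=2\int_{b'-1/2}^{b'}g(\gamma(\tau))\,d\tau,\qquad\nu(z)=2\int_{b'-1/2}^{b'}\mathbb P(\gamma(\tau)=z)\,d\tau .$$

**Lemma 2.2.**

1. *$\nu(z)\le3\Lambda D\,G(b'-\frac12)$ for all $z\in Y$.*
2. *If $b'=b$, then $\operatorname{Var}F\le C\Lambda D\,G(b)\,\mathcal E_Y(g)$.*

*Proof.* If $\gamma(\tau)=z$, then either $\gamma$ ends at $z$, or it uses an edge $e=(z,z+j)$ with $w(z)\le\tau<|e|$. In the second case $|e|>b'-\frac12$, and $\tau$ lies in an interval of length $w_j$. By (6) and Lemma 2.1(2),

$$\nu(z)\le3G(b)+G(b'-\tfrac12)\sum_{j\in S}w_j\min\{1,2w_j\},$$

which gives (1).

For (2), let $\gamma^i$ be the path built without item $i$, and define $F^i$ from $\gamma^i$ in the same way as $F$. Since $F^i$ does not depend on $\xi_i$, the Efron–Stein inequality gives

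$$\operatorname{Var}F\le\sum_{i\in S}\mathbb E(F-F^i)^2.$$

Call an edge of $\gamma^i$ *late* if the item $j$ that it adds has $\xi_j<\xi_i$. Inserting $i$ raises the heights of the late edges by $w_i$ and leaves the other heights unchanged. So $\gamma(\tau)\setminus\{i\}$ is a vertex of $\gamma^i$, and it is joined to $\gamma^i(\tau)$ by exactly the late edges with $|e|\le\tau<|e|+w_i$. Hence $F-F^i=A_i-B_i$, where

$$A_i=2\int_{b-1/2}^b\big[g(\gamma(\tau))-g(\gamma(\tau)\setminus\{i\})\big]\,d\tau,\qquad B_i=\sum_{e\text{ late}}c_i(e)\nabla_eg,$$

and $c_i(e)$ is twice the length of $[\,|e|,|e|+w_i)\cap[b-\frac12,b]$.

By Jensen's inequality, part (1) and Lemma 2.1(1),

$$\sum_i\mathbb EA_i^2\le\sum_{z\in Y}\nu(z)\sum_{i\in z}\big(g(z)-g(z\setminus\{i\})\big)^2\le12\Lambda D\,G(b)\,\mathcal E_Y(g).$$

Next, $c_i(e)\le2\min\{1,w_i\}$, and $c_i(e)=0$ unless $b-\frac12-w_i<|e|\le b$. The edges of $\gamma^i$ with heights in this range have total length at most $\frac12+w_i+\Lambda\le3\Lambda$. By Cauchy–Schwarz,

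$$B_i^2\le12\Lambda\min\{1,w_i^2\}\sum_{\substack{e\text{ late}\\ b-1/2-w_i<|e|\le b}}\frac{(\nabla_eg)^2}{\ell(e)}.$$

An edge $(z,z+j)$ not involving $i$ is a late edge of $\gamma^i$ exactly when $\gamma$ uses $(z+i,z+i+j)$. For an edge in the above range, (6) bounds the probability of this by $\ell(e)G(|e|+w_i)\le4\ell(e)G(b)$. Therefore

$$\mathbb EB_i^2\le48\Lambda\min\{1,w_i^2\}\,G(b)\,\mathcal E_Y(g).$$

Summing over $i$ proves (2). □

The next lemma returns from $F$ to the counting measure.

**Lemma 2.3.**

1. *If $b'=b$, then $\displaystyle V\sum_{z\in Y}g(z)^2\le C\Lambda\,\mathcal E_Y(g)+C\,\frac{\mathbb EF^2}{G(b)}$.*
2. *If $V\ge4$ and $0<s\le b'-\frac12$, then $\displaystyle V\sum_{z\in Y:\,w(z)\le s-\Lambda}g(z)^2\le C\Lambda\,\mathcal E_Y(g)+C\,\frac{\mathbb EF^2}{G(s)}$.*

*Proof.* In case (1) put $s=b$. Let $q\in\{\frac12,1\}$ and $0<\tau\le b'$. We claim that

$$\sum_{e\in\gamma:\ \tau<|e|\le b'}\ell(e)G(|e|)^q\le\Lambda G(\tau)^q+\int_\tau^{b'}G^q\le17\Lambda G(\tau)^q .$$

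Indeed, the first edge contributes at most $\Lambda G(\tau)^q$. The others span disjoint subintervals of $(\tau,b']$, on each of which $G\ge G(|e|)$. The last inequality is Lemma 2.1(1).

By Cauchy–Schwarz, for $\tau\le\tau'\le b'$,

$$\big(g(\gamma(\tau'))-g(\gamma(\tau))\big)^2\le17\Lambda G(\tau)^q\sum_{e\in\gamma:\ \tau<|e|\le b'}\frac{(\nabla_eg)^2}{\ell(e)G(|e|)^q}.\tag{7}$$

For $q=1$, (6) bounds the expectation of (7) by $17\Lambda G(\tau)\mathcal E_Y(g)$. Averaging over $[b'-\frac12,b']$, and using $G(b-\frac12)\le4G(b)$ in case (1), we obtain in both cases

$$\mathbb E\big(g(\gamma(s))-F\big)^2\le68\Lambda G(s)\,\mathcal E_Y(g).\tag{8}$$

Put $\Psi=1/G$, with $\Psi(0)=0$. Take $q=\frac12$ and $\tau'=s$ in (7), and integrate over $\tau\in(0,s)$ against $d\Psi$. Since $\int_0^{|e|}G^{1/2}\,d\Psi=2G(|e|)^{-1/2}$, (6) yields

$$\mathbb E\int_0^s\big(g(\gamma(s))-g(\gamma(\tau))\big)^2\,d\Psi(\tau)\le34\Lambda\,\mathcal E_Y(g).\tag{9}$$

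Let $\mu$ be the measure $d\Psi$ on $(0,s)$ together with an atom of mass $\Psi(s)$ at $s$. From (8) and (9),

$$J:=\mathbb E\int g(\gamma(\tau))^2\,d\mu(\tau)\le C\Lambda\,\mathcal E_Y(g)+C\,\frac{\mathbb EF^2}{G(s)}.\tag{10}$$

We bound from below the coefficient of $g(z)^2$ in $J$, for $w(z)\le s$, according to how $\gamma$ leaves $z$. The following events are disjoint.

- *The path uses $e=(z,z+j)$ with $|e|\le s$.* Then $\gamma(\tau)=z$ on a set of $\mu$-measure
$$\Psi(|e|)-\Psi(w(z))\ge(1-e^{-w_j/8})\Psi(|e|)\ge\tfrac1{10}\min\{1,w_j\}\Psi(|e|).$$
By (6) this contributes at least $\psi(w_j)/20$.
- *In case (1), the path uses $e=(z,z+j)$ with $|e|>b$.* Then $\gamma(b)=z$, and the atom contributes at least
$$\tfrac12w_j\,\frac{G(b+w_j)}{G(b)}=\tfrac12w_j\,\mathbb Ee^{-Tw_j}\ge\tfrac12\psi(w_j)\bar p_j.$$
- *In case (1), the path ends at $z$.* The atom contributes $2^{-|S|}\Psi(b)=\rho(0)$.

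It remains to account for the items that belong to $z$. For $j\in z$ we have

$$\psi(w_j)g(z)^2\le2\psi(w_j)g(z\setminus\{j\})^2+2\Lambda\big(g(z)-g(z\setminus\{j\})\big)^2.$$

By the first item in the list, summing over all $z$ with $w(z)\le s$ gives

$$\sum_{z:\,w(z)\le s}\ \sum_{j\in z}\psi(w_j)g(z)^2\le40J+2\Lambda\,\mathcal E_Y(g).$$

In case (1), every $z\in Y$ has now received a coefficient of at least $c\big(\rho(0)+\sum_{j\in S}\psi(w_j)\bar p_j\big)$. So (10) and Lemma 2.1(3) give the claim.

In case (2), every edge at a vertex $z$ with $w(z)\le s-\Lambda$ has height at most $s$. Such a vertex receives at least $c\sum_{j\in S}\psi(w_j)$. By (5) and $p_j\le\frac12$, this sum is at least $2(V-2)\ge V$. □

Take $b'=b$, and subtract a constant from $g$ so that $\mathbb EF=0$. Lemmas 2.2(2) and 2.3(1) then give

$$C_P(X_\Lambda)\le C\Lambda D/V\qquad\text{for every }\Lambda\ge2L.\tag{11}$$

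Removing a heavy item creates a large slack. We therefore study inequalities of the form

$$\sum_{x\in X:\ \sigma(x)\ge u}g(x)^2\le M\,\mathcal E_X(g)+\delta\sum_{x\in X}g(x)^2\qquad\text{for all }g.\tag{12}$$

**Lemma 2.4.** *There is an absolute constant $C_0\ge1$ such that (12) holds with $M=1$ and $\delta=e^{-4u}$ whenever $u\ge C_0V$.*

*Proof.* Let $\chi(\sigma)=\cosh(20(\sigma-1)_+)$ and $\varphi(x)=e^{10u}+\chi(\sigma(x))$. Define

$$\Gamma(x)=\frac1{\varphi(x)}\sum_{j\in I:\ x\triangle\{j\}\in X}\big(\varphi(x)-\varphi(x\triangle\{j\})\big).$$

For each edge $(x,x')$,

$$\big(\varphi(x)-\varphi(x')\big)\Big(\frac{g(x)^2}{\varphi(x)}-\frac{g(x')^2}{\varphi(x')}\Big)\le\big(g(x)-g(x')\big)^2.$$

Summing over the edges that flip an item of $I$ gives $\sum_x\Gamma(x)g(x)^2\le\mathcal E_X(g)$.

Fix $x$ and write $\sigma=\sigma(x)$. If some $j\in I$ cannot be added to $x$, then $\sigma<1$ and $\chi(\sigma)-\chi(\sigma-w_j)=0$. So we may let the sum defining $\Gamma$ run over all of $I$. By (4),

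$$w(I\setminus x)-w(I\cap x)\ge w(I)-2(b-\sigma)\ge2(\sigma-V).$$

Moreover $\chi'\ge0$, and $\chi''\le400e^{20}\chi(\sigma)$ almost everywhere within distance 1 of $\sigma$. Taylor's formula and $v\le4V$ now give, with $C_1=800e^{20}$,

$$\varphi(x)\Gamma(x)\ge2(\sigma-V)\chi'(\sigma)-C_1V\chi(\sigma).$$

Take $C_0=4C_1+40$.

If $\sigma\ge u/4$, then $\chi'(\sigma)\ge\chi(\sigma)$ and $2(\sigma-V)\ge u/4$. Hence $\varphi(x)\Gamma(x)\ge2\chi(\sigma)>0$. If $\sigma\ge u$, then also $\chi(\sigma)\ge e^{10u}$, so $\Gamma(x)\ge1$.

If $\sigma<u/4$, then $\chi(\sigma)\le e^{5u}$ and $\chi'\le20\chi$. Hence $\Gamma(x)\ge-(40+C_1)Ve^{-5u}\ge-e^{-4u}$. These bounds on $\Gamma$ give (12). □

**Lemma 2.5.** *If (12) holds with $u\ge1$ and $\delta\le1/(4D)$, then $C_P(X)\le2C_P(X_u)+4+4DM$.*

*Proof.* Let $g$ have mean zero on $X_u$. From each $x\in X\setminus X_u$ remove one item heavier than $u$. The result has slack at least $u$, each packing is obtained at most $D$ times, and no edge is used twice. Thus

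$$\sum_{X\setminus X_u}g^2\le2\mathcal E_X(g)+2D\sum_{\sigma(x)\ge u}g(x)^2\le(2+2DM)\,\mathcal E_X(g)+\frac12\sum_Xg^2.$$

Add $\sum_{X_u}g^2\le C_P(X_u)\mathcal E_X(g)$ and rearrange. □

*Proof of Theorem 1.4.* We first show that every knapsack satisfies

$$C_P(X)\le CDL/V.\tag{13}$$

Put $\Lambda=KL$ and $u=2\Lambda$, where $K\ge2C_0$ is an absolute constant fixed in Case a). By (11), $C_P(X_u)\le CKDL/V$. By Lemma 2.5 it is enough to prove (12) with $M\le CKL/V$ and $\delta\le1/(4D)$.

**Case a)** Suppose $V\ge4$. Fix a packing $\eta$ disjoint from $S$, and put $b'=b-w(\eta)$. If $b'<2\Lambda$, no packing containing $\eta$ has slack at least $u$. Otherwise apply Lemma 2.3(2) to $z\mapsto g(\eta\cup z)$ with $s=b'-\Lambda$. By Jensen's inequality and Lemmas 2.2(1) and 2.1(1),

$$\frac{\mathbb EF^2}{G(s)}\le3\Lambda D\,e^{-(\Lambda-1/2)/8}\sum_{z\in Y}g(\eta\cup z)^2 .$$

Summing over $\eta$ gives (12) with $M=C\Lambda/V$ and $\delta=C\Lambda De^{-\Lambda/8}$, where $C$ does not depend on $K$. Since $D\le e^L$ and $L\ge1$, a large absolute $K$ makes $\delta\le1/(4D)$.

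**Case b)** Suppose $V<4$. Then $u\ge C_0V$, so Lemma 2.4 gives (12) with $M=1\le4L/V$ and $\delta=e^{-4u}\le1/(4D)$.

This proves (13). It implies the theorem whenever $V\ge L/(2C_0)$, so one case remains.

**Case c)** Suppose $V<L/(2C_0)$, and now put $u=L/2\ge C_0V$. Then $e^{-4u}=(eD)^{-2}\le1/(4D)$. Lemmas 2.4 and 2.5 give $C_P(X)\le2C_P(X_u)+CD$.

The family $X_u$ is itself a knapsack of capacity $b$. Deleting items lowers the left side of (2), so its parameter $\theta'$ is at most 1. Its parameter $D'$ therefore satisfies $D'\le D$ and, by (4), $D'\le2e^{L/2}V\le Le^{L/2}$. Applying (13) to $X_u$,

$$C_P(X_u)\le CD'\log(eD')\le CL^2e^{L/2}\le CD.$$

Thus $C_P(X)\le CD$, as required. □

To derive the remaining bounds we need three observations. First, (4), Cauchy–Schwarz and $V\le2n$ give

$$b\le\tfrac12\sqrt{nv}+V\le3\sqrt{nV}.\tag{14}$$

Second, let $h$ be the number of items with $w_j>L/4$. By (4), $D\le h+2e^{L/4}V$. Together with (13) this shows

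$$h<D/2\quad\Longrightarrow\quad C_P(X)\le CLe^{L/4}\le CD^{1/3}.\tag{15}$$

Third, for $y\ge1$,

$$DL\le Cy\sqrt V\quad\Longrightarrow\quad C_P(X)\le C\phi(y).\tag{16}$$

To see (16), use $\min\{1,L/V\}\le\sqrt{L/V}$ in Theorem 1.4 to get $C_P(X)\le Cy/\sqrt L$. If $D\ge\sqrt y$, then $L\ge\frac12\log(ey)$, and we are done. Otherwise $C_P(X)\le CD\le C\sqrt y\le C\phi(y)$.

*Proof of Corollary 1.5.* We use $\frac12-p(w)=\frac12\tanh(w/2)\ge\frac15\min\{1,w\}$.

(1) Let $H$ be the binary entropy function, so that $H(p(w))=wp(w)+\log(1+e^{-w})$. From $|X|\le e^b\prod_j(1+e^{-w_j})$ and (3),

$$\log|X|\le1+\sum_jH(p_j)\le1+n\log2-2\sum_j\big(\tfrac12-p_j\big)^2\le1+n\log2-\tfrac2{25}(D-1).$$

Hence $D\le C\log(e2^n/|X|)$, and Theorem 1.4 applies.

(2) Put $y=1+\sqrt n(1-2\beta)_+/\beta$. In the rescaled units, (3) and (14) give

$$\sum_j\psi(w_j)\le5\sum_jw_j\big(\tfrac12-p_j\big)=5\Big(\frac W2-b+1\Big)\le5\Big(\frac{(1-2\beta)_+}{2\beta}\,b+1\Big)\le Cy\sqrt V.$$

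In particular $D\le Cy\sqrt V\le Cy\sqrt D$, so $D\le Cy^2$. If $h<D/2$, then (15) gives $C_P(X)\le Cy^{2/3}\le C\phi(y)$. If $h\ge D/2$, then $\sum_j\psi(w_j)\ge hL/16\ge DL/32$, and (16) applies. □

*Proof of Theorem 1.3, upper bound.* Put $y=1+(n-2k)_+/\sqrt n$. If $k\ge n/4$, Remark 1.2 and Corollary 1.5(2) give $C_P(X)\le C\phi(4y)\le C\phi(y)$. Assume therefore that $k<n/4$, so $y\ge\sqrt n/2$.

If $h<D/2$, then (15) gives $C_P(X)\le Cn^{1/3}\le C\phi(y)$.

If $D/2\le h\le k$, the $h$ items heavier than $L/4$ fit together. So $DL/8\le b\le3\sqrt{nV}\le6y\sqrt V$, and (16) gives $C_P(X)\le C\phi(y)$.

If $h>k$, then $k$ of these items fit, so $kL/4\le3\sqrt{nV}$. By (13), and because $D/\log(eD)$ increases with $D$,

$$C_P(X)\le C\,\frac n{k^2}\cdot\frac DL\le C\,\frac{n^2}{k^2\log(en)}.$$

Also $C_P(X)\le CD\le Cn$ by Theorem 1.4. In every case $C_P(X)\le C\Phi(n,k)$. □

## Appendix A. Knapsacks with a small spectral gap

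The lower bound in Theorem 1.3 needs only two different weights. The bottleneck arises because a heavy item that has been removed is quickly replaced by another one, before the light items can fill the space.

**Theorem A.1.** *Take $m$ items of weight 1, $h\ge2$ items of integer weight $u$, and an integer capacity $b\le m/2$. Put $s=b-u$ and $d=m/2-s$. If $d\le m/8$ and $ud\ge6m\log h$, then*

$$C_P(X)\ge c\,hm/d^2.$$

*Proof.* Since $d\ge u$, we have $d^2\ge m$. The integer $l=\lfloor m/d\rfloor$ satisfies $m/(2d)\le l\le\min\{d,u/4\}$. Let $N_i=\binom mi$. These numbers increase for $i\le m/2$, and

$$\frac{N_{i+1}}{N_i}=1+\frac{m-2i-1}{i+1}.$$

For $s-l\le i<s+l$ this ratio is at most $1+16d/m$. For $s\le i<s+u/2$ it is at least $1+2d/m\ge e^{d/m}$. As $b-l\ge s+u/2$, we conclude that

$$N_{s+l}\le e^{16}N_s,\qquad N_{s-l}\ge e^{-16}N_s,\qquad N_{b-l}\ge e^{ud/(2m)}N_s\ge hN_s.$$

Define $f=1$ on packings that contain a heavy item. On a packing of $i$ light items and no heavy one, let $f=1$ for $i\le s$ and $f=0$ for $i\ge s+l$, with linear interpolation in between.

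A packing with a heavy item contains at most $s$ light items. So $f$ changes only along edges between heavy-free packings of sizes $s,\dots,s+l$, and

$$\mathcal E_X(f)\le mN_{s+l}/l\le CmN_s/l.$$

On the other hand $|\{f=1\}|\ge hlN_{s-l}$ and $|\{f=0\}|\ge lN_{b-l}$. Both are at least $c\,hlN_s$. Therefore $C_P(X)\ge c\,hl^2/m\ge c\,hm/d^2$. □

**Example 1.** Suppose that $y=1+(n-2k)_+/\sqrt n$ is large. Choose

$$u=\big\lceil\sqrt{6n\log y}\,\big\rceil,\qquad h=\Big\lfloor\frac{n-2k}{4u}\Big\rfloor,\qquad m=n-h,\qquad b=\lfloor m/2\rfloor.$$

Then $h$ is of order $y/\sqrt{\log y}$, with $2\le h\le y$, and $u\le d\le u+1$. So the hypotheses of Theorem A.1 hold. Any $k$ items weigh at most $k+h(u-1)\le n/2-h\le m/2$, and weights are integers, so they fit. We obtain

$$C_P(X)\ge c\,y\,(\log y)^{-3/2}.$$

**Example 2.** Suppose that $n$ is large and $k\le n^{4/5}$. Put $k'=\max\{k,\lceil\sqrt{n/\log n}\,\rceil\}$ and choose

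$$m=\lceil n/2\rceil,\qquad h=n-m,\qquad u=\Big\lfloor\frac m{4k'}\Big\rfloor,\qquad b=\lfloor m/2\rfloor-\lceil48k'\log n\rceil.$$

Then $m/(8k')\le u\le k'\log n$ and $48k'\log n\le d\le Ck'\log n\le m/8$. So Theorem A.1 applies. Since $k'u\le m/4\le b$, any $k$ items fit. We obtain

$$C_P(X)\ge\frac{c\,n^2}{(k'\log n)^2}\ge\frac c{\log n}\,\min\Big\{n,\frac{n^2}{k^2\log(en)}\Big\}.$$

In this example at most $CmN_s$ edges leave $\{f=1\}$, so the edge expansion is $O(d/h)=o(1)$.

*Proof of Theorem 1.3, lower bound.* The full cube satisfies Assumption 1.1 and has $1/\lambda_1=n$. So we may assume that $\Phi=\Phi(n,k)$ exceeds a large absolute constant. Then $n$ is large too. Let $\Phi_1=\phi(y)$ and $\Phi_2$ be the two summands of $\Phi$.

If $\Phi_1\ge\Phi_2$, then $y$ is large and $\log(e\Phi)\ge c\log y$. Example 1 gives $C_P(X)\ge c\Phi/\log(e\Phi)$.

If $\Phi_2>\Phi_1$, then $k<n/4$, since otherwise $\Phi_2\le16$. Hence $\Phi_2>\phi(\sqrt n/2)$, which forces $k\le n^{4/5}$ and $\log(e\Phi)\ge c\log n$. Example 2 gives the same conclusion. Since $1/\lambda_1=2nC_P(X)$, the proof is complete. □
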